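# The Price of Irrevocable Decisions in Multiple Testing under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multiple testing requires each hypothesis to be accepted or rejected on arrival. Under arbitrary dependence, standard online procedures can make a bounded number of discoveries on inputs where the offline e-BH procedure makes arbitrarily many. We determine how much of this loss is necessary, with no assumption on the dependence or on the order of arrival. We give a randomized procedure that controls the false discovery rate at level $\alpha$ at all stopping times. For $\varepsilon\le 1/2$ and on every input, it recovers an expected fraction $1-\varepsilon$ of the discoveries of e-BH at level $(2+o(1))\varepsilon\alpha/\ln(1/\alpha)$, as $\alpha\to0$. Against e-BH at level $\alpha$ itself, it recovers a fraction $(1+o(1))/(2\ln(1/\alpha))$. Neither guarantee depends on the number of hypotheses, and we prove that the whole trade-off is optimal, including its leading constant. We also show that randomness independent of the data is essential. To recover half of $R$ discoveries, a deterministic procedure must lose a factor $\Theta(R)$ in the level, and a randomized procedure whose data can react to its decisions must lose $\Theta(\log R)$.

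## 1 Introduction

Experimentation platforms and anomaly detectors test long streams of hypotheses and act on each result before the next arrives. Online multiple testing seeks to control the false discovery rate (FDR) of such decisions [9, 11, 12, 13]. The tests often share data, so their dependence is unknown.

In the offline setting, e-values handle unknown dependence: the e-BH procedure controls the FDR for every joint distribution [16]. It can certify many moderately large e-values together, even if none would justify a rejection alone. Its online counterpart, e-LOND [19], must justify each rejection by the discoveries already made, and so it may never start. One can regain the offline power by allowing past decisions to change [7], but the decisions are then no longer final. This leads to the following question.

> *Under arbitrary dependence, how many of the discoveries available in hindsight can be made by immediate and irrevocable decisions?*

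We study this question through competitive analysis. An online procedure with FDR level $\alpha$ is compared, on every input, with e-BH at a level $\beta\le\alpha$. The answer is expressed through the function

$$
f(h)=\int_0^1\min\{1,hs\}\,ds=\begin{cases}h/2,&0\le h\le1,\\[2pt] 1-\dfrac1{2h},&h\ge1.\end{cases}
$$

We make three contributions.

**A procedure that competes with hindsight.** We design a procedure that keeps one random threshold and occasionally redraws it. If $q\ln(e/q)=\alpha$, it controls the FDR at level $\alpha$ and recovers an expected fraction at least $f(q/\beta)$ of the e-BH discoveries (Theorem 1). This holds for all $\beta$, at all times, and in every order of arrival. To our knowledge, it is the first such guarantee under arbitrary dependence that does not deteriorate with the number of hypotheses.

**The optimal trade-off.** We prove that the best achievable fraction is

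$$
f\!\left((1+o(1))\,\frac{\alpha}{\beta\ln(1/\alpha)}\right)\qquad\text{as }\alpha\to0,\text{ uniformly in }\beta\le\alpha
$$

(Theorem 2). The impossibility result applies even if the horizon is known and the FDR is constrained only at the end.

**The role of randomization.** Deterministic procedures are, in the worst case, within a constant factor of the Bonferroni correction (Theorem 3). If future e-values may depend on past randomized decisions, the necessary loss in level is logarithmic in the number of discoveries (Theorem 4).

### 1.1 Related Literature

**Online FDR control.** The problem was introduced by Foster and Stine [9]. Procedures for arbitrary dependence include corrected versions of LOND [11, 22], as well as e-LOND and its randomized version [19]. The closest recent work is that of Xu, Fischer and Ramdas [17], who improve such procedures through closure and compound e-values. Theorem 3 limits every deterministic improvement of this kind. Other work gains power through batches [21], deadlines [8], or changes from acceptance to rejection [7]. Online and offline power have also been compared asymptotically in sparse mixture models [5]. We allow no delay and assume no model for the signals.

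**Randomization and maximal inequalities.** Xu and Ramdas [18] use external randomness to enlarge the rejection sets of offline procedures. Our validity proof rests on the one-sided Hardy–Littlewood maximal inequality [10]. Integrating the resulting tail bound gives the function $q\ln(e/q)$, as in Su's FDR-linking theorem [14]. Our threshold update is a form of unequal-probability reservoir sampling [4].

**Competitive analysis.** A family of inputs with common prefixes turns any online algorithm into a feasible point of one optimization problem. This technique is used for online search by El-Yaniv et al. [6] and Sun et al. [15], and we apply it in Section 4. The distinction between oblivious and adaptive adversaries in Section 5 follows [1].

## 2 Online Testing with Dependent E-values

Hypotheses $t=1,2,\dots$ arrive with e-values $E_t\in[0,\infty)$. There is an unknown set $\mathcal N$ of true nulls, and $\mathbb E[E_t]\le1$ for $t\in\mathcal N$. The joint distribution is otherwise arbitrary. We fix weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. For a known horizon $K$, we take $\gamma_t=1/K$.

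An online procedure decides whether to reject hypothesis $t$ using $E_1,\dots,E_t$ and its own coins. Except in Theorem 4, the coins are independent of the sequence $(E_t)$. Let $D_T\subseteq[T]=\{1,\dots,T\}$ be the set rejected by time $T$, and let

$$
\mathrm{FDP}_T=\frac{|D_T\cap\mathcal N|}{|D_T|},
$$

where $0/0=0$ throughout. A procedure is *$\alpha$-valid* at horizon $K$ if $\mathbb E[\mathrm{FDP}_K]\le\alpha$ for every null set and every distribution as above. Our procedure satisfies the stronger bound $\mathbb E[\sup_T\mathrm{FDP}_T]\le\alpha$. The experimenter may therefore stop at any time, including a time chosen by looking at the decisions.

### 2.1 Competitive Analysis against Hindsight

Let $B_T(\beta)$ be the largest set $B\subseteq[T]$ such that $\beta\gamma_tE_t\ge1/|B|$ for all $t\in B$. It is well defined because this property is preserved by unions. With uniform weights, $B_K(\beta)$ is the output of offline e-BH, which has FDR at most $\beta$ [16]. With general weights, the sets $B_T(\beta)$ form the online e-BH procedure [7], which revises earlier acceptances.

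**Definition 1.** A procedure is *$\rho$-competitive against level $\beta$* at time $T$ if, for every fixed sequence of e-values,

$$
\mathbb E\,|D_T\cap B_T(\beta)|\ge\rho\,|B_T(\beta)|.
$$

The expectation is over the coins.

A simple input shows the difficulty. Call a sequence of length $K$ *$R$-flat* if $R$ of its entries equal $K/(\beta R)$ and the others are zero. Then $B_K(\beta)$ consists of the $R$ nonzero entries. At level $\alpha$, e-LOND rejects $t$ when

$$
\alpha\gamma_tE_t\,(|D_{t-1}|+1)\ge1,\tag{1}
$$

so it finds nothing if $R>\alpha/\beta$.

Randomized e-LOND replaces the right side of (1) by a uniform variable. With independent uniforms, each nonzero entry multiplies $\mathbb E[|D_t|+1]$ by at most $1+\alpha/(\beta R)$, so fewer than $e^{\alpha/\beta}$ discoveries are expected. With one shared uniform, at most $\alpha/\beta$ are expected. In each case, the recovered fraction tends to zero as $R$ grows.

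### 2.2 A Restart-Based Algorithmic Approach

Fix $q\in(0,1]$ and give hypothesis $t$ the *score* $x_t=q\gamma_tE_t$. We consider procedures that commit to a threshold before they have enough discoveries to justify it.

**Definition 2.** A *restart procedure* keeps a threshold, initially $\theta_0=\infty$. At time $t$ it either sets $\theta_t=\theta_{t-1}$ or *restarts* with some $\theta_t\in(0,x_t]$. It then rejects $t$ if and only if $x_t\ge\theta_t$. The procedure is *diffuse* if, for every fixed score sequence, every $t$ and every Borel set $I$,

$$
\mathbb P(\text{restart at }t\text{ and }\theta_t\in I)\le\mathrm{Leb}(I).
$$

A restart is harmful only if it is followed by a stretch of rejections with many nulls. A maximal inequality shows that few restart points have this property, and a diffuse procedure is unlikely to choose one.

**Proposition 1.** *For every diffuse restart procedure, every fixed score sequence, every set $S$ of indices and every $\lambda\in(0,1]$,*

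$$
\mathbb P\big(\exists T:\ |D_T\cap S|\ge\lambda|D_T|>0\big)\le\frac1\lambda\sum_{t\in S}x_t .
$$

The proof is in Appendix A. It remains to make the threshold as low as diffuseness permits. Define

$$
G_t(v)=\sum_{s\le t}\min\{v,x_s\}.
$$

A union bound over restart times shows that every diffuse procedure satisfies

$$
\mathbb P(\theta_t\le v)\le\min\{1,G_t(v)\}.\tag{2}
$$

In the next section we attain (2) for all $t$ and $v$ at once.

## 3 Competing with e-BH

### 3.1 Warm-up: Equal Scores

Suppose that every nonzero score is known to equal $1/n$. Draw $Y$ uniformly from $[n]$, and reject all nonzero entries from the $Y$-th onward. The $k$-th nonzero entry is then rejected with probability $\min\{1,k/n\}$.

If $j$ nonzero entries are null, at most $j/\lambda$ starting points can ever lead to an FDP of $\lambda$ or more (Lemma 4). This event therefore has probability at most $j/(n\lambda)$, which is the bound of Proposition 1. In general the scores vary and the right threshold is unknown, so the procedure must achieve the same effect for every threshold simultaneously.

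### 3.2 An Optimal Randomized Procedure

Let $X_t=\sum_{s\le t}x_s$. If $X_t\le1$, set $c_t=\infty$. Otherwise, let $c_t$ be the unique solution of $G_t(c_t)=1$. It exists and is unique because $G_t$ is continuous and increases strictly from $0$ until it reaches $X_t$. Put $\mu_t=\min\{x_t,c_t\}$.

---

**Algorithm 1.** $\mathrm{RTA}(q)$: Restarted-threshold algorithm

1. Set $\theta_0=\infty$. Let $U,U_1,U_2,\dots$ be independent and uniform on $(0,1)$.
2. For $t=1,2,\dots$:
   - Observe $E_t$ and compute $x_t$, $X_t$, $c_t$ and $\mu_t$.
   - If $X_t\le1$, restart when $X_{t-1}<U\le X_t$.
   - If $X_t>1$, restart when $\theta_{t-1}>c_t$.
   - On a restart set $\theta_t=U_t\mu_t$. Otherwise set $\theta_t=\theta_{t-1}$.
   - Reject hypothesis $t$ if $x_t\ge\theta_t$.

---

The algorithm discards its threshold only when it is among the highest values that the threshold could have taken. The probability released in this way is exactly what the new hypothesis can use.

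**Lemma 1.** *For every fixed score sequence, $\mathrm{RTA}(q)$ restarts at time $t$ with probability $\mu_t$. It is diffuse, and (2) holds with equality for all $t$ and all finite $v\ge0$.*

The proof is in Appendix B.

**Theorem 1.** *For $q\in(0,1]$, the procedure $\mathrm{RTA}(q)$ has the following properties.*

*(i) Under arbitrary dependence, $\mathbb P(\exists T:\mathrm{FDP}_T\ge\lambda)\le q/\lambda$ for all $\lambda\in(0,1]$, and*

$$
\mathbb E\Big[\sup_T\mathrm{FDP}_T\Big]\le q\ln(e/q).
$$

*(ii) On every fixed input, hypothesis $t$ is rejected with probability*

$$
\min\Big\{1,\ \sum_{s\le t}\min\{x_s,x_t\}\Big\}.
$$

*(iii) At every time $T$ and against every level $\beta$, the procedure is $f(q/\beta)$-competitive. Moreover, with probability one, $|D_T\cap B_T(\beta)|\ge(1-\beta/q)\,|B_T(\beta)|$.*

**Proof of Theorem 1.** Condition on the e-values and apply Proposition 1 with $S=\mathcal N$. Since $\mathbb E\sum_{t\in\mathcal N}x_t\le q$, averaging gives the tail bound. Hence

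$$
\mathbb E\Big[\sup_T\mathrm{FDP}_T\Big]\le\int_0^1\min\{1,q/\lambda\}\,d\lambda=q\ln(e/q).
$$

Part (ii) is Lemma 1 with $v=x_t$.

For (iii), let $R=|B_T(\beta)|\ge1$ and $h=q/\beta$. Every member of $B_T(\beta)$ has score at least $h/R$. By (ii), the $k$-th member to arrive is rejected with probability at least $\min\{1,kh/R\}$. Since $s\mapsto\min\{1,hs\}$ is nondecreasing, these probabilities sum to at least $Rf(h)$. Finally, every member with $k\ge R/h$ is rejected with probability one. ∎

Given $\alpha\in(0,1)$, let $q_\alpha\in(0,1)$ solve $q\ln(e/q)=\alpha$, and define

$$
\Lambda_+(\alpha)=\alpha/q_\alpha=\ln(e/q_\alpha).
$$

Then $\mathrm{RTA}(q_\alpha)$ is $\alpha$-valid and $f\big(\alpha/(\beta\Lambda_+)\big)$-competitive. For example, $\Lambda_+(0.05)\approx5.74$, whatever the number of hypotheses.

The guarantee extends to p-values through the calibrator that expresses the Benjamini–Yekutieli (BY) procedure as e-BH [16, 20]. BY is the Benjamini–Hochberg procedure [2] with its level divided by $H_K=\sum_{r\le K}1/r$ [3].

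**Corollary 1.** *Fix $\alpha,\beta\in(0,1)$. For $K$ arbitrarily dependent p-values, there is an online procedure with $\mathbb E[\sup_T\mathrm{FDP}_T]\le\alpha$ that recovers, on every input, an expected fraction at least $f(q_\alpha/\beta)$ of the discoveries of offline BY at level $\beta$.*

## 4 The Optimal Trade-off

**Problem statement.** Take uniform weights and a known horizon $K$. Let $\rho_K(\alpha,\beta)$ be the supremum of all $\rho$ for which some $\alpha$-valid procedure is $\rho$-competitive against level $\beta$ at time $K$. We seek the best guarantee that holds for all horizons,

$$
\rho^*(\alpha,\beta)=\inf_K\rho_K(\alpha,\beta).
$$

**An optimization problem from nested inputs.** Let $W=\lfloor1/\beta\rfloor+1$, and divide the nonzero entries of a flat input into $W$ consecutive groups of size $d$. The e-value constraint allows any one group to consist of nulls, and the stream may turn to zeros right after that group. A valid procedure must therefore keep the latest group's expected share of its discoveries small at all times.

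Let $n_w$ be the number of rejections in the first $w$ groups, divided by $d$. This gives the following program over random sequences:

$$
\begin{aligned}
\max\quad&\mathbb E[n_W]/W\\
\text{s.t.}\quad&n_0=0,\qquad 0\le n_w-n_{w-1}\le1,&&w\in[W],\\
&\mathbb E\left[\frac{n_w-n_{w-1}}{n_w}\right]\le a,&&w\in[W].
\end{aligned}\tag{3}
$$

**Lemma 2.** *Fix $a>\alpha$ and an integer $d\ge1$. For all sufficiently large $K$, any $\alpha$-valid procedure that recovers an expected fraction at least $\rho$ on every $Wd$-flat input yields a feasible point of (3) with objective at least $\rho$.*

The constraints limit how quickly the logarithm of the number of discoveries can grow.

**Lemma 3.** *For $b>0$, let $h=aW/\ln(1+b)$. The value of (3) is at most*

$$
f(h)+\frac{b+1}{W}\min\{1,h\}.
$$

Both lemmas are proved in Appendix C.

**Theorem 2.** *Let $0<\beta\le\alpha\le e^{-8}$ and $\ell=\ln(1/\alpha)$. Then*

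$$
f\!\left(\frac{\alpha}{\beta\Lambda_+}\right)\le\rho^*(\alpha,\beta)\le f\!\left(\frac{\alpha}{\beta\Lambda_-}\right),
\qquad\text{where }\ \Lambda_-=\frac{\ell-\ln\ell}{(1+8/\ell)(1+\alpha)}.
$$

*Moreover, $\Lambda_\pm=\ell\pm\ln\ell+O(1)$.*

**Proof of Theorem 2.** The first inequality follows from Theorem 1. The identity $\Lambda_+=1+\ell+\ln\Lambda_+$ gives the expansion of $\Lambda_+$, and that of $\Lambda_-$ is immediate.

For the second inequality, choose $b+1=1/(\alpha\ell)$ and set $h=\alpha W/(\ell-\ln\ell)$. Lemmas 2 and 3, with $a\downarrow\alpha$, give

$$
\rho^*\le f(h)+\frac{\min\{1,h\}}{\alpha W\ell}\le f(h)+\frac{\min\{h,1/h\}}{\ell}.
$$

The last step uses $\alpha W\ge1$ when $h\le1$, and $\alpha W\ge h$ when $h>1$.

We have $f'(y)=\frac12\min\{1,y^{-2}\}$, which is at least $\frac18\min\{1,h^{-2}\}$ on $[h,2h]$. Since $8/\ell\le1$,

$$
f\big((1+8/\ell)h\big)\ge f(h)+\frac{\min\{h,1/h\}}{\ell}\ge\rho^*.
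$$

Finally, $W\le(1+\alpha)/\beta$ implies $(1+8/\ell)h\le\alpha/(\beta\Lambda_-)$. ∎

In particular, as $\alpha\to0$,

$$
\rho^*(\alpha,\alpha)=\frac{1+o(1)}{2\ln(1/\alpha)}.
$$

For $\varepsilon\le1/2$, the largest benchmark level at which a fraction $1-\varepsilon$ can be recovered is $(2+o(1))\varepsilon\alpha/\ln(1/\alpha)$. Since $d$ is arbitrary in Lemma 2, these limits persist if competitiveness is required only on inputs with many benchmark discoveries.

## 5 The Role of Randomization

We again take uniform weights and $\beta\le\alpha$. The proofs for this section are in Appendix D.

**Deterministic procedures.** The Bonferroni rule rejects when $E_t\ge K/\alpha$. It recovers all of $B_K(\beta)$ whenever $\alpha/\beta\ge|B_K(\beta)|$. No deterministic procedure improves on this by more than a constant factor in the worst case.

**Theorem 3.** *Let $\alpha<1/2$, $R\le K/4$ and $\alpha/\beta\le R/4$. For every deterministic $\alpha$-valid procedure, there is an $R$-flat input on which it recovers none of the $R$ discoveries of e-BH at level $\beta$.*

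**Data that react to the decisions.** Theorem 1 lets $E_t$ depend arbitrarily on earlier data, but not on the coins. If experiments are designed in response to earlier rejections, the e-values may carry information about the coins. Call the data *reactive* if $E_t$ may depend on $D_{t-1}$, subject to $\mathbb E[E_t]\le1$ for every $t$ in the fixed null set. Coins drawn at time $t$ remain independent of $E_t$ and of the past. In this model, randomized e-LOND has the optimal order.

**Theorem 4.** *Let $R\ge8$. Consider procedures that have FDR at most $\alpha$ for all reactive data, and that recover at least $R/2$ members of $B_K(\beta)$ in expectation on every fixed input with $|B_K(\beta)|=R$.*

*(i) If $\alpha/\beta\ge2(1+\ln R)$, then randomized e-LOND with independent uniforms is such a procedure.*

*(ii) If $\alpha<1/12$ and $\alpha/\beta<\lfloor\log_2(R/4)\rfloor/48$, then no such procedure exists for sufficiently large $K$.*

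## 6 Concluding Remarks

Under arbitrary dependence and in any order of arrival, irrevocable decisions cost a factor that depends on the FDR level and not on the number of hypotheses. A single randomly restarted threshold attains the optimal trade-off to leading order. Without randomness that is independent of the data, the cost grows with the number of discoveries.

Our upper and lower bounds differ in the second-order term $\ln\ln(1/\alpha)$, so the exact value of $\rho^*$ at a fixed level remains open. It would also be useful to understand data that react to decisions only after a delay, which lie between the settings of Theorems 1 and 4.

## Appendix A. Proof of Proposition 1

We first record the discrete one-sided maximal inequality.

**Lemma 4.** *Consider a finite or infinite list with $j<\infty$ marked terms. Call a position bad if it begins a finite block of consecutive terms of which at least a fraction $\lambda$ is marked. There are at most $j/\lambda$ bad positions.*

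*Proof.* Take the first bad position and a block witnessing it. Repeat with the first bad position after that block. The resulting blocks are disjoint and cover all bad positions. Each has length at most $1/\lambda$ times its number of marked terms. ∎

We may assume that $\sum_{t\in S}x_t<\infty$. For $v>0$, list the set $C_v=\{t:x_t\ge v\}$ in increasing order and mark the members of $S$. Call a pair $(t,v)$ *bad* if $t\in C_v$ and $t$ is a bad position of this list. The set of bad pairs does not depend on the coins.

Nothing is rejected before the first restart. After a restart at time $t$, and until the next restart, the rejected indices form a block of consecutive members of $C_{\theta_t}$. This block begins at $t$, because $\theta_t\le x_t$. Thus $D_T$ is a disjoint union of such blocks, one for each restart up to time $T$.

If $|D_T\cap S|\ge\lambda|D_T|>0$, one of these blocks has a marked fraction of at least $\lambda$. Then $(t,\theta_t)$ is bad for some restart time $t$. By a union bound, diffuseness, Tonelli's theorem and Lemma 4, the probability that this ever happens is at most

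$$
\sum_t\mathrm{Leb}\{v:(t,v)\text{ is bad}\}
=\int_0^\infty\big|\{t:(t,v)\text{ is bad}\}\big|\,dv
\le\frac1\lambda\int_0^\infty|S\cap C_v|\,dv
=\frac1\lambda\sum_{t\in S}x_t.\qquad∎
$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

We use induction on $t$. Equality in (2) holds at $t=0$, where both sides vanish.

**Case I: $X_t\le1$.** The restart has probability $x_t=\mu_t$. The intervals $(X_{s-1},X_s]$ are disjoint, so it occurs only when $\theta_{t-1}=\infty$. Therefore

$$
\mathbb P(\theta_t\le v)=G_{t-1}(v)+\min\{v,x_t\}=G_t(v).
$$

**Case II: $X_t>1$.** The equation $G_t(c_t)=1$ gives $G_{t-1}(c_t)=1-\mu_t$. By the induction hypothesis, the restart has probability $\mathbb P(\theta_{t-1}>c_t)=\mu_t$. For $v\le c_t$, no restart occurs on the event $\theta_{t-1}\le v$. Hence

$$
\mathbb P(\theta_t\le v)=G_{t-1}(v)+\min\{v,\mu_t\}=G_{t-1}(v)+\min\{v,x_t\}=G_t(v).
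$$

At $v=c_t$ this equals $1$, so both sides of (2) equal $1$ for all $v\ge c_t$.

In both cases the decision to restart is independent of $U_t$. Thus

$$
\mathbb P(\text{restart at }t\text{ and }\theta_t\in I)=\mathrm{Leb}\big(I\cap(0,\mu_t)\big),
$$

and the procedure is diffuse. ∎

### B.2 Proof of Corollary 1

Given p-values $P_t$, set $E_t=g(P_t)$, where

$$
g(p)=\frac K\beta\cdot\frac{\mathbf 1\{p\le\beta/H_K\}}{\max\{1,\lceil KH_Kp/\beta\rceil\}}.
$$

The function $g$ is nonincreasing, and

$$
\int_0^1g(p)\,dp=\sum_{r\le K}\frac{\beta}{KH_K}\cdot\frac K{\beta r}=1.
$$

So $\mathbb E[E_t]\le1$ for every null $t$. For $r\in[K]$, the inequality $\beta E_t/K\ge1/r$ is equivalent to $P_t\le\beta r/(KH_K)$. Hence $B_K(\beta)$ is the BY rejection set, and Theorem 1 applies to $\mathrm{RTA}(q_\alpha)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 2

Let $R=Wd$, $z=K/(\beta R)$ and $m=\lfloor\sqrt K\rfloor$, with $K$ large enough that $m>R$. Divide the first $m^2$ indices into $m$ consecutive *slots* of length $m$. All remaining indices are null and have e-value zero.

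**Reference run.** Draw an offset $s$ uniformly from $\{0,\dots,m-R\}$. In each of the slots $s+1,\dots,s+R$, put the value $z$ at an independent uniform position. Put zeros elsewhere. Let $N_k$ be the number of rejections among the first $k$ nonzero entries, and set $n_w=N_{wd}/d$. The increments of $n_w$ lie in $[0,1]$. Every realization of the input is $R$-flat, so $\mathbb E[n_W]/W\ge\rho$.

**Hard instances.** Fix $w\in[W]$. Choose one non-null index in each slot, independently and uniformly, and let $\mathcal N$ consist of all other indices. Given $\mathcal N$, draw $s$ as above and put one value $z$ in each of the slots $s+1,\dots,s+wd$, as follows.

- In the first $(w-1)d$ of these slots, use the non-null index.
- In the last $d$ of them, use a uniformly random null index.

All other entries are zero.

**Claim 1.** *For large $K$ and every realization of $\mathcal N$, these are valid e-values.*

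A given slot is among the last $d$ used slots for at most $d$ offsets. So for $t\in\mathcal N$,

$$
\mathbb E[E_t\mid\mathcal N]\le\frac{zd}{(m-R+1)(m-1)}=\frac1{\beta W}\cdot\frac K{(m-R+1)(m-1)}.
$$

As $K\to\infty$, the right side tends to $1/(\beta W)<1$. This proves the claim. Consequently, $\mathbb E[\mathrm{FDP}_K]\le\alpha$ also holds after averaging over $\mathcal N$.

**Claim 2.** *With $p=1-1/(m-1)$, we have $\mathbb E[\mathrm{FDP}_K]\ge p\,\mathbb E[(n_w-n_{w-1})/n_w]$.*

After averaging over $\mathcal N$, the positions within the used slots are independent and uniform. Since the procedure is online, its decisions through slot $s+wd$ have the same law as in the reference run. Let $N$ be the number of rejected nonzero entries, and let $V$ be the number of these that are null. Then $V/N$ has the law of $(n_w-n_{w-1})/n_w$.

Let $Z$ be the number of rejected zero entries. Condition on $s$, the data and the coins, which together determine $N$, $V$ and $Z$. In each slot, the non-null index is either the nonzero entry or is uniform among at least $m-1$ zero entries. Each zero entry is thus null with conditional probability at least $p$. Since $V\le N$, the conditional expectation of $\mathrm{FDP}_K$ is at least

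$$
\frac{V+pZ}{N+Z}\ge p\,\frac{V+Z}{N+Z}\ge p\,\frac VN.\tag{4}
$$

This proves Claim 2.

The two claims give the last constraint of (3) with bound $\alpha/p$, which is at most $a$ for large $K$. ∎

### C.2 Proof of Lemma 3

Since $n_w\le1+n_{w-1}$,

$$
\frac{n_w-n_{w-1}}{n_w}\ge\frac{n_w-n_{w-1}}{1+n_{w-1}}\ge\ln\frac{1+n_w}{1+n_{w-1}}.
$$

Summing the constraints gives $\mathbb E\ln(1+n_w)\le aw$. By Markov's inequality,

$$
\mathbb P(n_w>b)\le\min\{1,hw/W\}.
$$

By concavity, $\min\{n,b\}\le b\ln(1+n)/\ln(1+b)$ for all $n\ge0$. Hence $\mathbb E\min\{n_W,b\}\le b\min\{1,h\}$.

The increments are at most one, so

$$
n_W\le\min\{n_W,b\}+\sum_{w=1}^W\mathbf 1\{n_w>b\}.
$$

Taking expectations and comparing the sum with an integral yields

$$
\mathbb E[n_W]\le b\min\{1,h\}+\sum_{w=1}^W\min\{1,hw/W\}\le(b+1)\min\{1,h\}+Wf(h).\qquad∎
$$

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 3

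Let $z=K/(\beta R)$, so that $\alpha z\le K/4$. For $H\subseteq[K]$, *input $H$* is the sequence equal to $z$ on $H$ and zero elsewhere. Call $H$ *quiet* if the procedure rejects no member of $H$ on input $H$.

For $A\subseteq[K]$, let $P(A)$ be the set of indices $t$ for which there is a quiet set $H_t\subseteq A\cap[t-1]$ such that $t$ is rejected on input $H_t\cup\{t\}$.

On that input, $t$ is the only rejection. No member of $H_t$ is rejected, because $H_t$ is quiet and the procedure is online. No zero entry is rejected either. Otherwise, presenting this input with probability one and declaring its zeros null would give an FDR of at least $1/2>\alpha$.

We claim that $n:=|P(A)\setminus A|$ is at most $\alpha z$. Suppose $n\ge1$, and let the null set be $[K]\setminus A$. For each $t\in P(A)\setminus A$, present input $H_t\cup\{t\}$ with probability $\min\{1/z,1/n\}$. With the remaining probability, present all zeros. Each null e-value has mean at most one, and the FDR is at least $\min\{n/z,1\}$. The claim follows from $\alpha$-validity.

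Now let $A$ be a uniformly random subset of $[K]$. The event $t\in P(A)$ depends only on $A\cap[t-1]$, so it is independent of the event $t\in A$. Therefore

$$
\mathbb E|P(A)\cap A|=\mathbb E|P(A)\setminus A|\le\alpha z\le K/4.
$$

Since $\mathbb E|A|=K/2$, some $A$ satisfies $|A\setminus P(A)|\ge K/4\ge R$.

Take any $R$-element subset $H$ of $A\setminus P(A)$. If the procedure rejected a member of $H$ on input $H$, the first such member would belong to $P(A)$. So $H$ is quiet, and input $H$ is $R$-flat. ∎

### D.2 Proof of Theorem 4

**Part (i).** The procedure rejects $t$ when $U_t\le\alpha\gamma_tE_t(|D_{t-1}|+1)$. On this event, $|D_K|\ge|D_{t-1}|+1$. Since $U_t$ is independent of $(E_t,D_{t-1})$,

$$
\mathbb E\left[\frac{\mathbf 1\{t\in D_K\}}{|D_K|}\right]\le\alpha\gamma_t\,\mathbb E[E_t].
$$

Summing over the nulls bounds the FDR by $\alpha$.

Fix an input with $|B_K(\beta)|=R$, and let $h=\alpha/\beta$. While exactly $r-1$ members of $B_K(\beta)$ have been rejected, each new member is rejected with conditional probability at least $\min\{1,rh/R\}$. The expected number of members missed during this period is at most $R/(rh)$. Summing over $r\le R$ gives at most $R(1+\ln R)/h\le R/2$ misses.

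**Part (ii).** Suppose that such a procedure exists. Let

$$
z=\frac K{\beta R},\qquad m=2\left\lfloor\frac K{2R}\right\rfloor,\qquad J=\lfloor\log_2(R/4)\rfloor,\qquad\pi=\min\{1,\beta J/4\}.
$$

The assumptions imply $\alpha<\pi/12$. Form $R$ consecutive slots of length $m$, and let all remaining indices be null with e-value zero. Below, $o(1)$ refers to $K\to\infty$ with $R$, $\alpha$ and $\beta$ fixed.

*Reference run.* Put $z$ at an independent uniform position in every slot. Let $N_k$ count the rejected nonzero entries in the first $k$ slots. Since $\mathbb E[N_R]\ge R/2$ and $N_R\le R$,

$$
\mathbb P(N_R\ge2^J)\ge\mathbb P(N_R\ge R/4)\ge1/3.
$$

*Reactive instance.* Let $\mathcal N$ contain a uniformly random half of each slot, independently across slots. With probability $1-\pi$, present all zeros. Otherwise draw $j$ uniformly from $\{0,\dots,J-1\}$. At the start of each slot, let $N$ be the number of nonzero entries rejected so far, and proceed as follows.

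- If $N<2^j$, put $z$ at a uniformly random non-null index of the slot.
- If $2^j\le N<2^{j+1}$, put $z$ at a uniformly random null index of the slot.
- If $N=2^{j+1}$, present only zeros from then on.

After averaging over $\mathcal N$, each position is uniform given the past. The run therefore has the law of the reference run until it turns to zeros. Given $j$, with probability at least $1/3$ it ends with $2^{j+1}$ rejected nonzero entries, half of which are null.

Given $j$, the data and the coins, each zero entry is null with probability at least $p=(m/2-1)/(m-1)$. Inequality (4) then yields

$$
\mathbb E[\mathrm{FDP}_K]\ge\pi p/6=\pi/12-o(1).\tag{5}
$$

*Validity of the e-values.* Let $Q_k$ be the probability, given $\mathcal N$, that slot $k$ receives a nonzero null entry. In the reference run, the condition $2^j\le N_{k-1}<2^{j+1}$ holds for at most one $j$. Hence $\mathbb E[Q_k]\le\pi/J\le\beta/4$.

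To bound the variance of $Q_k$, generate a run by drawing in advance one null index and one non-null index in each slot. All other randomness is independent of $\mathcal N$. Two runs that are independent given $\mathcal N$ use four indices per slot. These are distinct with probability $1-O(1/m)$. After averaging over $\mathcal N$, and conditional on being distinct, they are uniform over distinct quadruples by symmetry.

The joint law of all $4R$ indices is thus within total variation distance $O(R/m)$ of independent uniform indices, under which the two runs are independent. It follows that $\operatorname{Var}(Q_k)=O(R/m)$, uniformly over procedures.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ over $\mathcal N$ we have $Q_k\le\beta/3$ for all $k$. For such $\mathcal N$ and large $K$, every null index satisfies

$$
\mathbb E[E_t\mid\mathcal N]\le\frac\beta3\cdot\frac2m\cdot z=\frac{2K}{3mR}\le1.
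$$

The conditional FDR is at most $\alpha$ for these null sets, so $\mathbb E[\mathrm{FDP}_K]\le\alpha+o(1)$. Since $\alpha<\pi/12$, this contradicts (5) for large $K$. ∎
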